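\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[hidelinks]{hyperref}

\newtheorem{propo}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\rP}{\stackrel{P}{\rightarrow}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\betab}{\boldsymbol{\beta}}
\newcommand{\betabh}{\widehat{\boldsymbol{\beta}}}
\newcommand{\etab}{\boldsymbol{\eta}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Ob}{\mathbf{O}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
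\newcommand{\bh}{\widehat{\mathbf{b}}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vp}{\vspace{4pt}}

\title{Double Descent in Binary Classification with Square Loss:\\
A Proof by Two Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kini and Thrampoulidis \cite{KT} determined the limiting test error of the
min-norm least-squares classifier, for logistic and for Gaussian-mixture data,
when the model size is proportional to the sample size. Their derivation rests
on the convex Gaussian min-max theorem. We give a short, self-contained proof of
their formulae under the same hypotheses. One rotation of the features and one
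rotation of the samples make the data matrix block triangular. The classifier
can then be read off from a single linear equation, and its limit follows from
the law of large numbers. The same calculation covers both data models and both
sides of the interpolation threshold. It also applies at the threshold itself,
where the error tends to $1/2$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
The test error of many learning methods falls, rises and falls again as the
number of parameters grows, a pattern known as \emph{double descent} (DD)
\cite{BHMM}. Linear classification with square loss is one of the few
classification problems for which the whole curve is known in closed form. For
Gaussian features, Kini and Thrampoulidis \cite[Props.~3.2 and 3.3]{KT} express
the limiting error through two numbers, $\mu$ and $\alpha^2$. At fixed signal
strength, these are piecewise rational functions of the ratio $\kappa$ of model
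size to sample size.

The route to these formulae is much less elementary than the formulae are. In
\cite{KT}, the cases $\kappa<1$ and $\kappa>1$ lead to different convex
programs. Each is analyzed, for each data model, with the convex Gaussian
min-max theorem (CGMT) \cite{TOH}, and the reader is referred to the proofs in
\cite{DKT} for the machinery. Our aim is a complete proof that needs only linear
algebra and basic probability, and that shows where each term comes from.

\subsection{Contributions}
\begin{enumerate}
\item We prove Propositions 3.2 and 3.3 of \cite{KT} in full. The proof is built
on one exact identity for the classifier, equation \eqref{eq:exact}, which holds
whether the data matrix is tall, square or wide. The two data models enter
through a scalar pair $(U,Y)$, and $\mu,\alpha$ depend only on $\E[UY]$ and
$\E[U^2]$.
\item The argument uses no Gaussian comparison inequality, limiting spectral law,
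bound on extreme singular values or fixed-point equation. Its one random-matrix
ingredient is a classical ratio of two $\chi^2$ variables, which we derive in
Section \ref{sec:PT}.
\item The same identity shows that the error tends to $1/2$ along every sequence
of problems with $\kappa=1$. In \cite[Rem.~2]{KT}, this value is obtained by
letting $\kappa\to1$ in the limiting formulae.
\end{enumerate}

\subsection{Related works}\label{sec:rel}
The peak in the error of pseudoinverse classifiers was studied by Opper et al.\
\cite{Opper} and by Raudys and Duin \cite{RD}; see \cite{Loog} for the history.
Rigorous sharp asymptotics for least squares and its relatives have since been
obtained by the CGMT \cite{TAH,KT,TOS}, by spectral random matrix theory
\cite{DW,HMRT,Cheng}, and by leave-one-out arguments \cite{ML}. A footnote in
\cite{KT} points out that random matrix theory would also apply to the present
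problem.

The closest elementary argument is that of Belkin, Hsu and Xu \cite{BHX}, who
extend the work of Breiman and Freedman \cite{BF} to overparametrized linear
regression. They use rotational symmetry and the $\chi^2$ law of the reciprocal
diagonal entries of an inverse Wishart matrix. Their calculation relies on noise
that is independent of the features, which fails for binary labels. They treat
the two regimes separately and obtain concentration from bounds on extreme
singular values. For Gaussian mixtures, Wang and Thrampoulidis \cite{WT} handle
the dependence between labels and features by a matrix-inversion expansion into
several inverse-Wishart quadratic forms. They obtain non-asymptotic bounds with
unspecified constants. Section \ref{sec:disc} compares these routes with ours.

The individual tools below are all known. Isolating the signal direction is
standard for nonlinear observations \cite{TAH,PV}. Data-dependent rotations of
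the sample are a classical device of multivariate analysis \cite{Wijsman}.
Identity \eqref{eq:exact} is a partitioned-pseudoinverse formula
(cf.\ \cite{Cline}), and for tall matrices it reduces to the Frisch--Waugh
theorem \cite{FW}. Proposition \ref{propo:PT} is essentially the law of
Hotelling's statistic \cite{Hotelling}, and the transposition in its proof is
also used in \cite[App.~A]{BHX}. What we add is an arrangement of these tools
that reduces all cases of the result of \cite{KT} to one short calculation. We
are not aware of an earlier proof along these lines.

\section{Learning model}\label{sec:model}
We work in the setting of \cite{KT}. Throughout, $\|\cdot\|$ is the Euclidean
norm, $\dagger$ denotes the Moore--Penrose pseudoinverse, and $\eb_1$ is the
first coordinate vector. A vector or matrix is \emph{standard Gaussian} if its
entries are independent $\Nn(0,1)$ variables.

\subsection{Two data models}
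A sample consists of features $\x\in\R^d$ and a label $y\in\{\pm1\}$, whose joint
law depends on a vector $\etab_0\in\R^d$. Let $f(t)=(1+e^{-t})^{-1}$, and let
$\Rad(a)$ be the law on $\{\pm1\}$ with mass $a$ at $+1$.

\vp\noindent\textbf{Logistic model:} $\x\sim\Nn(0,\Id_d)$ and, given $\x$,
$y\sim\Rad(f(\x^T\etab_0))$.

\vp\noindent\textbf{Gaussian-mixture (GM) model:} $y\sim\Rad(\pi_{+1})$ for an
arbitrary prior $\pi_{+1}$ and, given $y$, $\x\sim\Nn(y\etab_0,\Id_d)$.

\subsection{Training data}
Only the first $p\le d$ features are observed. Write $\w$ and $\betab_0$ for the
first $p$ coordinates of $\x$ and $\etab_0$. The learner receives $n$ independent
copies $(\w_i,y_i)$ of $(\w,y)$. We collect the $\w_i^T$ as the rows of
$\W\in\R^{n\times p}$ and the labels in $\y\in\{\pm1\}^n$.

\subsection{Classification algorithm}
The object of study is $\betabh=\W^\dagger\y$, the shortest minimizer of
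$\frac1n\|\y-\W\betab\|^2$. Its test error is
\[
\Rc(\betabh)=\Pro\big(\mathrm{sign}(\w^T\betabh)\ne y\;\big|\;\W,\y\big),
\]
where $(\w,y)$ is a fresh sample.

This vector is the limit of gradient descent with constant step size
$0<\eta<n/\|\W\|_{\rm op}^2$, started at zero or anywhere in the row space of
$\W$. Indeed, each step multiplies $\betab-\betabh$ by
$\Id-\frac{2\eta}{n}\W^T\W$, which is a strict contraction of that space. The
condition on the starting point is vacuous for $p\le n$. For $p>n$, it is
implicit in \cite{KT}, where the limit is identified with the min-norm solution.

\section{Sharp Asymptotics}\label{sec:theory}
After fixing the asymptotic regime, we compute the size of a least-squares fit to
a response that is independent of the features (Section \ref{sec:PT}). We then
state the main results and reduce them to that computation (Section
\ref{sec:asy}).

\subsection{Asymptotic setting}\label{sec:setting}
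We let $n,p\to\infty$ with $p\le d$ and
\begin{equation}\label{eq:regime}
p/n\to\kappa\in(0,\infty),\qquad r_n:=\|\etab_0\|\to r,\qquad
s_n:=\|\betab_0\|\to s\in(0,r].
\end{equation}
The further assumption of \cite{KT} that $d/n$ converges is not needed. The
symbols $\rP$ and $\eqd$ denote convergence in probability and equality in law,
and $Q(t)=\Pro(\Nn(0,1)>t)$. Since $\chi^2_j$ has mean $j$ and variance $2j$,
\begin{equation}\label{eq:chi}
j/n\to a\in[0,\infty)\quad\Longrightarrow\quad\chi^2_j/n\rP a .
\end{equation}

\subsection{The interpolation threshold}\label{sec:PT}
Define
\[
\psi(\kappa):=\frac{\min(\kappa,1)}{|1-\kappa|},\qquad \psi(1):=+\infty .
\]

\begin{propo}[Fitting pure noise; cf.\ \cite{Hotelling,BF,BHX}]\label{propo:PT}
Let $\A\in\R^{(n-1)\times(p-1)}$ be standard Gaussian. If $\z\in\R^{n-1}$ is
independent of $\A$ and $\|\z\|^2/n\rP L\in(0,\infty)$, then
$\|\A^\dagger\z\|^2\rP L\,\psi(\kappa)$.
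\end{propo}

\begin{proof}
For orthogonal $\Ob$ we have $\Ob\A\eqd\A$ and
$(\Ob\A)^\dagger\Ob\z=\A^\dagger\z$. Conditioning on $\z$ and rotating it onto
$\eb_1$ gives
\begin{equation}\label{eq:inv}
\|\A^\dagger\z\|\eqd\|\z\|\,\|\A^\dagger\eb_1\|,
\end{equation}
and the same holds for standard Gaussian matrices of any shape. The claim is
therefore equivalent to $n\|\A^\dagger\eb_1\|^2\rP\psi(\kappa)$, which does not
involve $\z$. So we may take $\z$ to be standard Gaussian, with $L=1$.

Let $k=\min(n,p)-1$, which is almost surely the rank of $\A$, and let
$\xib\sim\Nn(0,\Id_k)$ be independent of $\A$. By the singular value
decomposition, $\|\A^\dagger\z\|^2\eqd\sum_{i\le k}\xi_i^2/\sigma_i^2$, where the
$\sigma_i$ are the nonzero singular values of $\A$. These are unchanged by
transposition. Hence $\|\A^\dagger\z\|\eqd\|\B^\dagger\xib\|$, where $\B$ is
whichever of $\A,\A^T$ has $k$ rows.

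Now $\B^\dagger\eb_1$ is the shortest vector that is orthogonal to rows
$2,\dots,k$ of $\B$ and has inner product $1$ with the first row. Its length is
thus $1/D$, where $D$ is the length of the projection of the first row onto the
orthogonal complement of the others. That complement has dimension $|n-p|+1$ and
is independent of the first row, so $D^2\sim\chi^2_{|n-p|+1}$. Applying
\eqref{eq:inv} to $(\B,\xib)$, and then \eqref{eq:chi},
\[
\|\A^\dagger\z\|^2\eqd\frac{\|\xib\|^2}{D^2}
\eqd\frac{\chi^2_k/n}{\chi^2_{|n-p|+1}/n}\rP\psi(\kappa).\qedhere
\]
\end{proof}

\subsection{High-dimensional asymptotics}\label{sec:asy}
For $\kappa\ne1$, the next two statements are Propositions 3.2 and 3.3 of
\cite{KT}.

\begin{propo}[Logistic model]\label{propo:log}
Assume logistic data and \eqref{eq:regime}. Let $G,Z,H$ be independent $\Nn(0,1)$
variables and, given these, let $Y\sim\Rad\big(f(sG+\sqrt{r^2-s^2}\,Z)\big)$. Put
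$\nu:=2\,\E[f'(rH)]=2\,\E\big[e^{-rH}/(1+e^{-rH})^2\big]$, and define $\mu$ and
$\alpha>0$ by
\[
\mu=\begin{cases}s\nu,&\kappa<1,\\ s\nu/\kappa,&\kappa>1,\end{cases}
\qquad\quad
\alpha^2=\begin{cases}
(1-s^2\nu^2)\dfrac{\kappa}{1-\kappa},&\kappa<1,\\[8pt]
\dfrac{\kappa^2+(1-2\kappa)s^2\nu^2}{\kappa^2(\kappa-1)},&\kappa>1.
\end{cases}
\]
If $\kappa\ne1$, then $\Rc(\betabh)\rP\Pro(\rho H+GY<0)$ with $\rho:=\alpha/\mu$.
If $\kappa=1$, then $\Rc(\betabh)\rP1/2$.
\end{propo}

\begin{propo}[GM model]\label{propo:GM}
Assume GM data and \eqref{eq:regime}. Define $\mu$ and $\alpha>0$ by
\[
\mu=\begin{cases}\dfrac{s}{1+s^2},&\kappa<1,\\[8pt]
\dfrac{s}{\kappa+s^2},&\kappa>1,\end{cases}
\qquad\quad
\alpha^2=\begin{cases}
\dfrac{\kappa}{(1-\kappa)(1+s^2)},&\kappa<1,\\[8pt]
\dfrac{\kappa^2+s^2}{(\kappa-1)(\kappa+s^2)^2},&\kappa>1.
\end{cases}
\]
If $\kappa\ne1$, then $\Rc(\betabh)\rP Q\big(s/\sqrt{1+\rho^2}\big)$ with
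$\rho:=\alpha/\mu$. If $\kappa=1$, then $\Rc(\betabh)\rP1/2$.
\end{propo}

\begin{proof}[Proof of Propositions \ref{propo:log} and \ref{propo:GM}]\mbox{}

\vp\noindent\textbf{Step 1: Rotate the features.}
A change of orthonormal basis in $\R^p$ does not affect the predictions
$\w^T\betabh$, so assume $\betab_0=s_n\eb_1$. A sample then has the form
$\w=(U_n,\vb)$, $y=Y_n$, where $\vb\sim\Nn(0,\Id_{p-1})$ is independent of
$(U_n,Y_n)$ and
\begin{align*}
\text{logistic:}&\quad U_n=G,\quad
Y_n\sim\Rad\big(f(s_nG+\textstyle\sqrt{r_n^2-s_n^2}\,Z)\big);\\
\text{GM:}&\quad U_n=s_nY_n+G,\quad Y_n\sim\Rad(\pi_{+1})\text{ independent of }G.
\end{align*}
Here $G,Z$ are independent $\Nn(0,1)$ variables. Define $(U,Y)$ in the same way
with $s,r$ in place of $s_n,r_n$, and set
\[
q:=\E[U^2],\qquad c:=\E[UY].
\]
The Cauchy--Schwarz inequality $c^2<q$ is strict, because $U$ has a density and
$Y=\pm1$. By dominated convergence, $\E\,\phi(U_n,Y_n)\to\E\,\phi(U,Y)$ for every
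continuous $\phi$ of polynomial growth. Write $\W=[\,\ub\ \ \V\,]$, with first
column $\ub$. Then $\V$ is standard Gaussian and independent of $(\ub,\y)$, and
Chebyshev's inequality gives
\begin{equation}\label{eq:lln}
\|\ub\|^2/n\rP q,\qquad \ub^T\y/n\rP c .
\end{equation}

\vp\noindent\textbf{Step 2: Rotate the samples and solve.}
Almost surely $\ub\ne0$. Choose an orthogonal $n\times n$ matrix $\Ob$, depending
only on $\ub$, with $\Ob\ub=\|\ub\|\eb_1$ (a Householder reflection will do).
Then
\[
\Ob\W=\begin{bmatrix}\|\ub\|&\g^T\\ \mathbf 0&\A\end{bmatrix},\qquad
\Ob\y=\begin{bmatrix}y_\parallel\\ \y_\perp\end{bmatrix},\qquad
y_\parallel=\frac{\ub^T\y}{\|\ub\|},\qquad \|\y_\perp\|^2=n-y_\parallel^2 .
\]
Given $(\ub,\y)$, the matrix $\Ob\V$ is still standard Gaussian. So $\g$ and $\A$
are standard Gaussian, and $\g$, $\A$, $(\ub,\y)$ are mutually independent. For
$\betab=(t,\bb)\in\R\times\R^{p-1}$,
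\[
\|\y-\W\betab\|^2=\big(y_\parallel-\|\ub\|t-\g^T\bb\big)^2+\|\y_\perp-\A\bb\|^2 .
\]
Let $\bb_0:=\A^\dagger\y_\perp$, which is orthogonal to $\ker\A$, and let $\h$ be
the orthogonal projection of $\g$ onto $\ker\A$. For any $\bb$, a suitable $t$
makes the first square vanish. The minimizers are therefore the pairs
$(t,\bb_0+\ab)$ with $\ab\in\ker\A$ and
\[
\|\ub\|\,t+\h^T\ab=y_\parallel-\g^T\bb_0 .
\]
Such a pair has squared norm $\|\bb_0\|^2+t^2+\|\ab\|^2$. The shortest solution
$(t,\ab)$ of this one equation is a multiple of its coefficient vector
$(\|\ub\|,\h)\in\R\times\ker\A$. Hence $\betabh=(\hat t,\bh)$ satisfies
\begin{equation}\label{eq:exact}
\boxed{\;
\hat t=\frac{\ub^T\y-\|\ub\|\,\g^T\bb_0}{\|\ub\|^2+\|\h\|^2},
\qquad
\|\bh\|^2=\|\bb_0\|^2+\hat t^{\,2}\,\frac{\|\h\|^2}{\|\ub\|^2}.\;}
\end{equation}

\vp\noindent\textbf{Step 3: Take limits.}
Put $\delta:=\max(\kappa-1,0)$. Almost surely $\dim\ker\A=\max(p-n,0)$. Given
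$(\A,\ub,\y)$, we thus have $\|\h\|^2\sim\chi^2_{\max(p-n,0)}$ and
$\g^T\bb_0\sim\Nn(0,\|\bb_0\|^2)$. Moreover, $\y_\perp$ is independent of $\A$,
and $\|\y_\perp\|^2/n\rP1-c^2/q>0$ by \eqref{eq:lln}. From \eqref{eq:chi} and
Proposition \ref{propo:PT},
\[
\|\h\|^2/n\rP\delta,\qquad \|\bb_0\|^2\rP(1-c^2/q)\,\psi(\kappa).
\]
So \eqref{eq:exact} gives $\hat t=c/(q+\delta)+o_P(1)+O_P(n^{-1/2})\,\|\bb_0\|$.
For $\kappa\ne1$, it follows that
\begin{equation}\label{eq:master}
\hat t\rP\mu:=\frac{c}{q+\delta},\qquad
\|\bh\|^2\rP\alpha^2:=\Big(1-\frac{c^2}{q}\Big)\psi(\kappa)+\frac{\delta\mu^2}{q}>0,
\end{equation}
and $\hat t/\|\bh\|\rP\tau:=\mu/\alpha$. For $\kappa=1$, we have
$\|\bh\|\ge\|\bb_0\|\rP\infty$, so $\hat t/\|\bh\|\rP\tau:=0$.

In both cases $\bh\ne0$ with probability tending to one. On that event, condition
on the training set. The margin of a fresh sample is
$y\,\w^T\betabh=\hat t\,U_nY_n+Y_n\vb^T\bh$, and given $(U_n,Y_n)$ the last term
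is $\Nn(0,\|\bh\|^2)$. Therefore
\[
\Rc(\betabh)=F_n\big(\hat t/\|\bh\|\big),\qquad F_n(x):=\E\,Q(x\,U_nY_n).
\]
The functions $F_n$ have the common Lipschitz constant $\sup_n\E|U_n|<\infty$,
and they converge pointwise by Step 1. Hence $\Rc(\betabh)\rP\E\,Q(\tau UY)$. For
$\kappa=1$, this limit is $Q(0)=1/2$. For $\kappa\ne1$, it reads
\begin{equation}\label{eq:risk}
\Rc(\betabh)\rP\Pro(\alpha H+\mu\,UY<0),\qquad
H\sim\Nn(0,1)\text{ independent of }(U,Y).
\end{equation}

\vp\noindent\textbf{Step 4: Insert the two moments.}
In the logistic model $U=G$ and $q=1$. Gaussian integration by parts in $G$ gives
\[
c=\E\Big[G\,\big(2f(sG+\sqrt{r^2-s^2}\,Z)-1\big)\Big]=2s\,\E[f'(rH)]=s\nu>0.
\]
In the GM model $U=sY+G$, so $q=1+s^2$ and $c=s>0$. With these values,
\eqref{eq:master} gives the stated $\mu$ for all $\kappa\ne1$ and the stated
$\alpha^2$ for $\kappa<1$. For $\kappa>1$, it gives
\begin{align*}
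\text{logistic:}\quad\alpha^2&=\frac{1-s^2\nu^2}{\kappa-1}
+\frac{(\kappa-1)s^2\nu^2}{\kappa^2}
=\frac{\kappa^2+(1-2\kappa)s^2\nu^2}{\kappa^2(\kappa-1)},\\
\text{GM:}\quad\alpha^2&=\frac{(\kappa+s^2)^2+s^2(\kappa-1)^2}
{(1+s^2)(\kappa-1)(\kappa+s^2)^2}
=\frac{\kappa^2+s^2}{(\kappa-1)(\kappa+s^2)^2}.
\end{align*}
As $\mu>0$, the limit in \eqref{eq:risk} is $\Pro(\rho H+UY<0)$. In the logistic
model $UY=GY$. In the GM model $UY=s+YG\sim\Nn(s,1)$, so the limit equals
$Q\big(s/\sqrt{1+\rho^2}\big)$.
\end{proof}

\begin{remark}[Other metrics]
For $\kappa\ne1$, the limits in \cite[Rem.~3]{KT} also follow from
\eqref{eq:master}:
\[
\|\betabh\|^2=\hat t^{\,2}+\|\bh\|^2\rP\mu^2+\alpha^2,\qquad
\Big\|\betabh-\frac{\mu}{s}\betab_0\Big\|^2
=\Big(\hat t-\frac{\mu s_n}{s}\Big)^2+\|\bh\|^2\rP\alpha^2 .
\]
\end{remark}

\begin{remark}[Other label models]
Steps 2 and 3 do not use the particular law of $(U_n,Y_n)$. Formulae
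\eqref{eq:master} and \eqref{eq:risk} hold whenever $\vb$ is standard Gaussian
and independent of $(U_n,Y_n)$, this pair converges in law to $(U,Y)$,
$\sup_n\E[U_n^4]<\infty$, and $c^2<q$. This includes probit labels, noiseless
sign labels, and either model above with independent label flips.
\end{remark}

\section{Discussion}\label{sec:disc}

\noindent\textbf{On the shape of the curve:} The two terms of $\alpha^2$ in
\eqref{eq:master} come from two orthogonal parts of $\bh$. The first is $\bb_0$,
the fit of the uninformative features to the part of the labels that $\ub$ does
not explain linearly. It alone produces the peak, through the $|n-p|+1$ degrees
of freedom in Proposition \ref{propo:PT}. The second lies in $\ker\A$ and exists
only for $p>n$. There, the classifier can lower its norm by moving weight from
the signal direction to $\h$, which is also why $\mu$ shrinks from $c/q$ to
$c/(q+\kappa-1)$.

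\vp\noindent\textbf{On the comparison with other proofs:} The difficulty of the
problem is that $\y$ depends on $\W$. After the second rotation, the only matrix
left to invert is $\A$, which is independent of its right-hand side. This removes
the main step of each earlier approach.

\vspace{2pt}\noindent$\bullet$~\emph{CGMT} \cite{KT,DKT}: one must justify a
min-max reformulation, reduce an auxiliary problem to scalars, prove that its
optimizers converge, and transfer the conclusion back. Here the optimizer is
explicit at every finite size.

\vspace{2pt}\noindent$\bullet$~\emph{Spectral and leave-one-out methods}
\cite{HMRT,ML}: these pass through resolvent limits or self-consistent equations.
When they start from ridge regression, the passage to zero penalty needs a
further argument for $p>n$. Here no penalty is introduced and no eigenvalue is
estimated.

\vspace{2pt}\noindent$\bullet$~\emph{Wishart calculations} \cite{BHX,WT}: these
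start from a formula for $\W^\dagger$ that is specific to one regime. For
mixtures, they must then control several coupled quadratic forms. Here there is a
single form, $\|\A^\dagger\y_\perp\|^2$, and its concentration is \eqref{eq:chi}.

\section{Future work}
The heavier methods retain a wider scope. Our argument uses the rotational
invariance of the uninformative features and the fact that the square loss is
unchanged by rotating the samples. It therefore says nothing about general
covariances, non-Gaussian features, or the logistic loss studied in \cite{DKT}.
With a fixed number of signal directions, the scalar $\|\ub\|$ in Step 2 becomes
a triangular block of fixed size. It would be interesting to see whether this
gives an equally short route to the multiclass formulae of \cite{TOS}. Since
\eqref{eq:exact} is exact, it is also a natural starting point for studying the
fluctuations of the test error near $p=n$.

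\end{document}
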